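# A short proof of the divergence criterion for MAP scores in sequence pattern models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Gupta's theorem that the maximal a posteriori (MAP) score of a motif diverges exponentially exactly when its divergence factor is positive. The proof compares each integrated likelihood with its maximum. It evaluates no integral and uses no asymptotic expansion, and it applies unchanged to all priors of full support. We also examine the borderline case in which the factor vanishes.

## 1. Introduction: the growth rate of the evidence for a motif

A motif is a short word that recurs in a DNA sequence. To decide whether a proposed motif is real, Gupta [4] compares the marginal likelihoods of models with and without it through the MAP score. The main theorem of that paper (Theorem 2.1) gives an explicit number $r$, the MAP divergence factor, whose sign decides whether the score of the true alignment grows exponentially.

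The only proof we know of is the one in [4, Appendix A]. It writes the Dirichlet integrals as ratios of gamma functions, expands each by Stirling's formula, and cancels the terms of order $N\log N$. Jensen, Liu, Zhou and Liu [6] approximate related motif scores in the same way. The calculation can be shortened by keeping fewer terms, but it still depends on conjugacy, on gamma function asymptotics, and on the cancellation.

None of these is needed. The number $e^r$ is a ratio of two maximized likelihoods, and the $N$th root of the score is built from the corresponding $L^N$ norms. The theorem therefore comes down to the convergence of $L^N$ norms to a maximum. That idea is Laplace's principle, and its Bayesian use goes back at least to Berk [1], for independent observations. The closest multinomial results are those of Diaconis and Freedman [2] and Ganesh and O'Connell [3], who bound integrated likelihoods using the prior mass near the maximum. Our Lemma A.1 is a form of this known principle. The contribution here is the reduction of Gupta's theorem to it, with a proof that handles random counts and boundary points together by one observation: a monomial on the simplex decreases when its exponents increase.

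The complete proof is Appendix A. It uses only continuity and the inequality of arithmetic and geometric means.

### 1.1. The stochastic dictionary model

We use the model of Gupta and Liu [5], for a sequence of length $N$ over the letters $1,\dots,d$. Under $\mathcal M_0$ the letters are drawn independently, and their probability vector has prior $\pi_0$. Under $\mathcal M_1$ the sequence is a concatenation of independent draws from $d+1$ words, namely the letters and one motif of width $w$. The vector of word probabilities has prior $\pi_1$. The $j$th letter of a motif instance is drawn from its own probability vector, with prior $\nu_j$. These vectors are independent a priori.

The true alignment $A^0$ marks $m$ nonoverlapping motif instances. We need three kinds of counts:

- $\mathbf N_0=(N_{01},\dots,N_{0d})$ counts all letters of the sequence.
- $\mathbf N_1=(N_{11},\dots,N_{1d},m)$ counts the words, so that $N_{1i}$ counts letter $i$ outside the instances.
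- $\mathbf c_j$ counts the letters in position $j$ of the instances.

The instances are *exact* if they all spell the same word. Each $\mathbf c_j$ is then one of $m\mathbf e_1,\dots,m\mathbf e_d$, where the $\mathbf e_i$ are the coordinate vectors.

In [4] the priors are Dirichlet. We assume only that they are fixed and have *full support*, meaning that each gives positive mass to every nonempty open subset of its simplex.

## 2. Model selection by the MAP score

### 2.1. The score

For a probability vector $\mathbf p$ and nonnegative vectors $\mathbf x,\mathbf n$ of the same dimension, write

$$
|\mathbf x|=\sum_i x_i,\qquad \mathbf p^{\mathbf x}=\prod_i p_i^{x_i},\qquad I(\pi,\mathbf n)=\int \mathbf p^{\mathbf n}\,\pi(d\mathbf p).
$$

Throughout, $0^0=1$ and $0\log 0=0$.

**Definition 1** (Gupta [4, (2.3)]). The MAP score of the true alignment is

$$
MAP(A^0)=\frac{I(\pi_1,\mathbf N_1)}{I(\pi_0,\mathbf N_0)}\prod_{j=1}^w I(\nu_j,\mathbf c_j). \tag{2.1}
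$$

It is a lower bound for the score of the best alignment, and hence for the Bayes factor.

### 2.2. Asymptotic behavior of the score

**Theorem 2.1.** *Suppose that the motif instances are exact and that, as $N\to\infty$,*

$$
\frac mN\xrightarrow{P}c<\frac1w,\qquad \frac{N_{0i}-N_{1i}}{m}\xrightarrow{P}k_iw,\qquad \frac{N_{0i}}N\xrightarrow{P}\theta_{0i},
$$

*where $\sum_i k_i=\sum_i\theta_{0i}=1$. Put*

$$
\begin{aligned}
r={}&c\log c+\sum_{i=1}^d(\theta_{0i}-k_icw)\log(\theta_{0i}-k_icw)\\
&-\sum_{i=1}^d\theta_{0i}\log\theta_{0i}-[1-c(w-1)]\log[1-c(w-1)].
\end{aligned}\tag{2.2}
$$

*Then, for any priors of full support,*

$$
\frac1N\log MAP(A^0)\xrightarrow{P}r. \tag{2.3}
$$

*Consequently $MAP(A^0)\xrightarrow{P}\infty$ at an exponential rate if and only if $r>0$, and in that case $MAP(A^0)=\exp\{rN(1+o_P(1))\}$.*

With Dirichlet priors, the last sentence is Gupta's theorem. No independence of the data is assumed, and the limits $c$, $\theta_{0i}$ and $\theta_{0i}-k_icw$ are allowed to be zero.

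### 2.3. The borderline case

When $r<0$, (2.3) shows that the score tends to zero exponentially. When $r=0$, it rules out exponential growth, which is all the theorem requires. The proof in [4] ends with the further assertion that the score cannot diverge at any rate when $r=0$. Whether this holds depends on how the data are generated.

**Proposition 2.1.** *Let the priors be Dirichlet.*

*(i) There are data satisfying the hypotheses of Theorem 2.1 for which $r=0$ and $MAP(A^0)\xrightarrow{P}\infty$.*

*(ii) Suppose that the sequence consists of $n$ independent words, drawn with fixed positive probabilities from the $d$ letters and one exact motif. If $r=0$, then $\liminf_{n\to\infty}P\{MAP(A^0)<1\}\ge 1/2$.*

Thus the further assertion is true under sampling from a fixed dictionary, but false under the hypotheses of the theorem alone. The gap is in [4, (A.4)], where observed proportions are replaced by their limits inside a term multiplied by $N$. The resulting error can exceed the $\log N$ term retained there.

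Theorem 2.1 is proved in Appendix A. Proposition 2.1, which plays no part in that proof, is proved in Appendix B.

## 3. Sensitivity of the rate to the prior

Theorem 2.1 shows that the rate is the same for all Dirichlet hyper-parameters, for mixtures of Dirichlet priors, and for nonconjugate priors with positive densities.

It is also the same throughout the $\epsilon$-contamination class of [4, Section 3]. Give the motif matrix the prior $(1-\epsilon)\bigotimes_j\nu_j+\epsilon q$, where $0\le\epsilon<1$ and $q$ is any distribution. The product in (2.1) is then replaced by a number between $(1-\epsilon)\prod_jI(\nu_j,\mathbf c_j)$ and $1$. By Appendix A the $N$th root of the lower bound tends to $1$ in probability, so (2.3) holds uniformly in $q$.

## 4. Discussion and conclusions

The divergence factor is the limiting maximized log likelihood ratio per letter, given the alignment. The motif columns do not appear in it because an exact column can be fitted with likelihood one.

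The same proof covers inexact motifs. If $\mathbf c_j/m\xrightarrow{P}\boldsymbol\phi_j$, Lemma A.1 gives $I(\nu_j,\mathbf c_j)^{1/N}\xrightarrow{P}\prod_i\phi_{ji}^{\,c\phi_{ji}}$. The limit in (2.3) then becomes $r+c\sum_{j,i}\phi_{ji}\log\phi_{ji}$, so each column lowers the rate by $c$ times its entropy.

## Appendix A: Proof of Theorem 2.1

For a nonnegative vector $\mathbf x$, the maximum of $\mathbf p^{\mathbf x}$ over the simplex is

$$
L(\mathbf x)=|\mathbf x|^{-|\mathbf x|}\prod_i x_i^{x_i}. \tag{A.1}
$$

This is trivial for $\mathbf x=\mathbf 0$. Otherwise the value is attained at $\hat{\mathbf p}=\mathbf x/|\mathbf x|$, and the weighted inequality of arithmetic and geometric means gives $\prod_{i:\,x_i>0}(p_i/\hat p_i)^{\hat p_i}\le\sum_i p_i=1$. By (A.1), $L$ is positive and continuous on the closed orthant.

**Lemma A.1.** *If $\pi$ has full support and the count vectors $\mathbf n$ satisfy $\mathbf n/N\xrightarrow{P}\mathbf x$, then $I(\pi,\mathbf n)^{1/N}\xrightarrow{P}L(\mathbf x)$.*

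*Proof.* Let $0<t<L(\mathbf x)$. By continuity, choose $\mathbf y$ with all $y_i>x_i$ and $L(\mathbf y)>t$. The set $U=\{\mathbf p:\mathbf p^{\mathbf y}>t\}$ is open and nonempty, so $\pi(U)>0$. With probability tending to one, $n_i\le Ny_i$ for all $i$. In that event $\mathbf p^{\mathbf n}\ge\mathbf p^{N\mathbf y}>t^N$ on $U$, while $\mathbf p^{\mathbf n}\le L(\mathbf n/N)^N$ everywhere. Hence

$$
t\,\pi(U)^{1/N}\le I(\pi,\mathbf n)^{1/N}\le L(\mathbf n/N).
$$

The right side tends to $L(\mathbf x)$ in probability. The left side tends to $t$, which can be taken arbitrarily close to $L(\mathbf x)$. ∎

Apply the lemma to each factor of (2.1). Since $L(c\,\mathbf e_i)=1$ for every $i$, the $N$th roots of the column factors tend to $1$ in probability. For the other two factors, the hypotheses give $\mathbf N_0/N\xrightarrow{P}\boldsymbol\theta_0$ and

$$
\mathbf N_1/N\xrightarrow{P}\mathbf a=(\theta_{01}-k_1cw,\ \dots,\ \theta_{0d}-k_dcw,\ c),\qquad |\mathbf a|=1-c(w-1).
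$$

Therefore

$$
MAP(A^0)^{1/N}\xrightarrow{P}\frac{L(\mathbf a)}{L(\boldsymbol\theta_0)}=e^r,
$$

where the equality is read off from (A.1) and (2.2). This is (2.3). If $r>0$, it gives divergence at the stated rate. If $r\le0$, it gives $P\{MAP(A^0)>e^{\delta N}\}\to0$ for every $\delta>0$. ∎

## Appendix B: Proof of Proposition 2.1

**Part (i).** Take $d=w=2$ and $0<c<1/2$. Form the sequence from $m=\lfloor cN\rfloor$ copies of the word $12$ and $N-2m$ independent uniform letters. Then $k_i=\theta_{0i}=1/2$, and (2.2) becomes

$$
r(c)=c\log c+(1-2c)\log(1-2c)+2c\log2-(1-c)\log(1-c).
$$

Here $r(1/3)=0$ and $r'(1/3)=\log 8>0$. Choose $c^{(j)}\downarrow1/3$ with $r(c^{(j)})>0$. By Theorem 2.1 there are integers $T_1<T_2<\cdots$ such that the construction with $c=c^{(j)}$ satisfies

$$
P\{MAP(A^0)>j\}>1-1/j\qquad\text{for all }N\ge T_j.
$$

Now use $c^{(j)}$ for the lengths $T_j\le N<T_{j+1}$. The resulting data satisfy the hypotheses with $c=1/3$, so $r=0$, and yet $MAP(A^0)\xrightarrow{P}\infty$.

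**Part (ii).** Let $\boldsymbol\rho=(\rho_1,\dots,\rho_{d+1})$ be the word probabilities, and let $\mu=1+(w-1)\rho_{d+1}$ be the mean word length. By the law of large numbers,

$$
c=\rho_{d+1}/\mu,\qquad \theta_{0i}=(\rho_i+k_iw\rho_{d+1})/\mu>0.
$$

For a word $v$, let $\theta_0(v)$ be the product of the $\theta_{0i}$ over its letters, and put $Z(v)=\log\{\rho_v/\theta_0(v)\}$. Then $S_n=\log(\boldsymbol\rho^{\mathbf N_1}/\boldsymbol\theta_0^{\mathbf N_0})$ is a sum of $n$ independent copies of $Z$, and

$$
EZ=\sum_{l=1}^{d+1}\rho_l\log\rho_l-\mu\sum_{i=1}^d\theta_{0i}\log\theta_{0i}=\mu r=0.
$$

Since $\sum_{i\le d}\rho_i<1=\sum_i\theta_{0i}$, some letter has $Z\ne0$. Thus $Z$ has positive variance.

We next bound the factors of (2.1). The column factors are at most $1$. Summing over all sequences of $n$ words shows that $I(\pi_1,\mathbf N_1)/\boldsymbol\rho^{\mathbf N_1}$ has expectation $1$. By Markov's inequality, it is at most $n$ with probability at least $1-1/n$.

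For the denominator, let $N\ge2$ and

$$
V=\{\mathbf p: p_i\ge(1-1/N)\theta_{0i}\text{ for all }i\}.
$$

This is a copy of the simplex scaled by $1/N$. It lies in the compact set where all $p_i\ge\theta_{0i}/2$, on which the Dirichlet density is bounded away from zero. Hence $\pi_0(V)\ge bN^{1-d}$ for a constant $b>0$. On $V$ we have $\mathbf p^{\mathbf N_0}\ge(1-1/N)^N\boldsymbol\theta_0^{\mathbf N_0}\ge\boldsymbol\theta_0^{\mathbf N_0}/4$.

As $N\le wn$, with probability at least $1-1/n$,

$$
\log MAP(A^0)\le S_n+\log n+(d-1)\log(wn)+\log(4/b).
$$

By the central limit theorem, the right side is negative with probability tending to $1/2$. ∎
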